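# The Price of Not Being Distributional in Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online reinforcement learning (RL) with low-rank transitions, regression with the binary cross-entropy loss finds an $\varepsilon$-optimal policy in about $V^\star/\varepsilon^2$ episodes. Distributional RL needs only about $\sigma^2/\varepsilon^2$. Here $V^\star$ is the optimal cost, and $\sigma^2$ bounds the return variance of the greedy policies of the function class. In bandits and regression, such second-order bounds are available without modeling distributions. We prove that this fails in RL, and we determine what is lost. For learners given only a finite, realizable and Bellman-complete class of $Q$-functions, the minimax number of episodes is $\sqrt{V^\star\sigma^2}/\varepsilon^2$, the geometric mean of the first- and second-order bounds. This holds for $\varepsilon\lesssim\sigma^2\le V^\star$, up to factors polynomial in the rank, the number of actions, the horizon and logarithmic terms. The lower bound covers every loss function and every exploration strategy. The matching algorithm enumerates the class and uses a new procedure that down-weights noisy states without a variance model.

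## 1. Introduction

The loss used to fit a value function affects how quickly an RL algorithm learns. Wang, Kallus and Sun [15] organize this effect into three levels. The squared loss gives worst-case bounds. The binary cross-entropy (bce) loss gives first-order bounds, which shrink with the optimal cost. The maximum likelihood (mle) loss gives second-order bounds, which shrink with the variance of the return. The last level uses distributional RL [3], and its analysis needs a class of return distributions that is closed under Bellman backups.

There is reason to suspect that this extra modeling is unnecessary. First-order bounds were proved for distributional RL [16] and then recovered with scalar predictions [2, 15]. Second-order bounds [17] followed the same path in contextual bandits [8, 12] and in regression [10]. So can a better loss, or a better algorithm, obtain the second-order guarantee of online RL from a model of the means alone?

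We show that the answer is no in low-rank MDPs [1], the main example of [15, 17]. We also show that the first-order bound is not the best that means can offer. The minimax rate lies halfway between the two on a logarithmic scale.

**Table 1.** *Episodes needed for an $\varepsilon$-optimal policy in a low-rank MDP when $\varepsilon\lesssim\sigma^2\le V^\star$. Factors polynomial in the rank, actions, horizon and logarithms are omitted. BC is Bellman completeness and DistBC is its distributional version.*

| Learner | Assumption | Episodes | Case $V^\star\asymp1,\ \sigma^2\asymp\varepsilon$ |
|---|---|---|---|
| Squared loss [9] | BC | $O(1/\varepsilon^2)$ | $O(\varepsilon^{-2})$ |
| bce loss [15] | BC | $O(V^\star/\varepsilon^2)$ | $O(\varepsilon^{-2})$ |
| **Best mean-based learner (Thms. 2, 4)** | BC | $\Theta(\sqrt{V^\star\sigma^2}/\varepsilon^2)$ | $\Theta(\varepsilon^{-3/2})$ |
| mle loss [17] | DistBC | $O(\sigma^2/\varepsilon^2)$ | $O(\varepsilon^{-1})$ |

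We start with the lower bound (Sec. 3). Its instances have two actions, and their rank, horizon and log class size are logarithmic. The mle algorithm keeps its second-order guarantee on them, using a distribution class of the same cardinality. We then develop a filtering lemma (Sec. 4) and use it to match the lower bound (Sec. 5).

In terms of related work, the lower bounds of [6, 15] concern particular losses in cost-sensitive classification. Jia et al. [8] prove regret lower bounds for contextual bandits, including with distributional information. Their bounds charge for exploration, which is free in our setting. Variance-dependent bounds are also known when the learner has a model class [18] or the true linear features [21]. Lyle et al. [11] show that certain distributional and expected updates coincide, and Sun et al. [14] separate model-based from model-free learners. To our knowledge, no earlier work separates distributional RL from all mean-based learners online under Bellman completeness, or identifies the intermediate rate.

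## 2. Setup for Reinforcement Learning

An MDP has a countable state space, $A$ actions, horizon $H$ and a fixed initial state $x_1$. We write $z_h=(x_h,a_h)$. Costs are nonnegative, and the return $Z^\pi=\sum_hc_h$ lies in $[0,1]$. Let $V^\pi=\mathbb E Z^\pi$ and $\sigma^2(\pi)=\operatorname{Var}(Z^\pi)$, so that $\sigma^2(\pi)\le V^\pi$. The notation $V_h^\pi$, $Q^\star$, $V^\star$ is standard. The symbol $\lesssim$ hides universal constants, and $0/0=0$.

**Assumption 1 (Low rank).** $P_h(x'\mid z)=\langle\phi_h(z),\mu_h(x')\rangle$ for unknown maps $\phi_h,\mu_h$ into $\mathbb R^d$.

**Function class.** As in [15], $\mathcal F$ is a set of tuples $f=(f_1,\dots,f_H)$ of $[0,1]$-valued functions of $z$, with $f_{H+1}=0$. We take it to be finite. It need not be a product set, and $\mathcal F_h$ denotes its set of $h$-th components. Write $f_h(x)=\min_af_h(x,a)$, and let $\pi_f$ be the greedy policy under a fixed tie-breaking rule. The Bellman operator is $\mathcal T_hf_{h+1}(z)=\mathbb E[c_h+f_{h+1}(x_{h+1})\mid z_h=z]$.

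**Assumption 2 (Realizability and BC).** $Q^\star\in\mathcal F$, and $\mathcal T_hf_{h+1}\in\mathcal F_h$ for all $f\in\mathcal F$ and all $h$.

Our variance parameter is
$$\sigma^2_{\mathcal F}=\max_{f\in\mathcal F}\sigma^2(\pi_f).$$
Other policies, including exploratory ones, may be much noisier.

**Mean-based learners.** A *mean-based learner* is any randomized algorithm that receives $\mathcal F$, runs adaptively chosen policies for $K$ episodes, and outputs a policy $\hat\pi$. It sees all states and costs and may process them in any way, including by fitting distributions of its own. Its only restriction is that $\mathcal F$ is the sole information about the instance that it is handed.

**Distributional learners.** A distributional learner instead receives a finite class $\mathcal P$ of tuples of conditional return distributions. We say that $\mathcal P$ satisfies DistBC if it contains the optimal return distributions and its components are closed under the distributional Bellman optimality operator. Our benchmark is the following result.

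**Theorem 1** ([17]; see [15, Thm. 9 and Sec. 5.1]). *Suppose Asm. 1 holds with $\|\phi_h\|_2\le1$ and $\|\sum_{x'}g(x')\mu_h(x')\|_2\le\sqrt d\|g\|_\infty$ for all $g$. Suppose mean costs are linear in $\phi_h$ with coefficient norm at most $\sqrt d$, and $\mathcal P$ satisfies DistBC. Run the optimistic mle algorithm with uniform-action exploration for $T$ rounds of $H$ episodes. It selects policies $\pi^t$ that are greedy for the means of members of $\mathcal P$, and with probability at least $1-\delta$,*
$$\sum_{t=1}^T(V^{\pi^t}-V^\star)\le\widetilde O\Big(H\sqrt{dAL\textstyle\sum_t\sigma^2(\pi^t)}+H^{2.5}dAL\Big),\qquad L=\ln(H|\mathcal P|/\delta).$$

If $\mathcal F$ is the class of means of $\mathcal P$, the mixture of the $\pi^t$ is therefore $\varepsilon$-optimal after $\operatorname{poly}(d,A,H,L)\cdot\widetilde O(\sigma_{\mathcal F}^2/\varepsilon^2+1/\varepsilon)$ episodes.

## 3. Lower Bounds for Online RL

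Short horizons cannot separate the two kinds of learner. Under uniformly random actions, an episode agrees with any given greedy policy with probability $A^{-H}$. Averaging the returns of agreeing episodes and applying Bernstein's inequality gives a second-order bound with a factor $A^H$. A separation thus needs a horizon that grows at least logarithmically. We show that this is enough.

### 3.1 Mean-Based Learners Cannot Achieve Second-Order

**Theorem 2.** *Let $0<\sigma^2\le r\le1/2$ and $0<\varepsilon\le\sigma^2/5000$. There are a class $\mathcal F$ and a finite family of MDPs, with $A=2$ and $H,d,\ln|\mathcal F|=O(\ln(2r/\sigma^2))$, such that:*

*(a) every member satisfies Asms. 1 and 2, $V^\star\le r$ and $\sigma^2_{\mathcal F}\le\sigma^2$;*

*(b) every member satisfies the hypotheses of Thm. 1 for some $\mathcal P$ with $|\mathcal P|=|\mathcal F|$ whose class of means is $\mathcal F$;*

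*(c) every mean-based learner with*
$$K\le10^{-6}\,\frac{\sqrt{r\sigma^2}}{\varepsilon^2}$$
*has $V^{\hat\pi}-V^\star>\varepsilon$ with probability at least $1/2$ on some member.*

The intuition is as follows. At the last step the learner sees one of $N$ labels, and it must find the label at which a risky action pays off. The risky cost has little noise if the earlier actions spelled the codeword of the label. But the label appears only after those actions are taken. The MDP remembers just one random letter, which keeps its rank small. Even with a wrong word, that letter is often right, so many samples have little noise. The distribution class says which samples these are, and the mean class does not.

**Proof of Theorem 2.** We construct the family, verify (a) and (b), and then bound the information gained per episode.

**Construction.** Set
$$N=\lceil20\sqrt r/\sigma\rceil,\qquad D=\lceil8\ln N\rceil,\qquad H=D+1,\qquad\Delta=5N\varepsilon.$$
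Then $20\le N\le21\sqrt r/\sigma$ and $\Delta\le r/(2N)$. Choose words $w^1,\dots,w^N\in\{0,1\}^D$ at pairwise Hamming distance at least $D/4$. Greedy selection succeeds because, by Hoeffding's inequality, a ball of radius $D/4$ holds at most an $e^{-D/8}$ fraction of the cube. A small $\tau>0$ and a large integer $B$ are chosen below.

After step 1, each state is *hidden* or *visible* and carries a memory $(j,b)\in[D]\times\{0,1\}$. A visible state displays its memory and keeps it until the end. A hidden state displays a token instead. For each step, a *decoder* partitions $2DB$ tokens into blocks of size $B$, one block per memory, and the token is uniform on the block of the current memory. At step $H$, a hidden state also displays an independent uniform label $i\in[N]$.

From $x_1$ or a hidden state, action $a\in\{0,1\}$ at step $h\le D$ has the following effect.

- With probability $\tau$, the next state is visible with memory $(h,a)$.
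- Otherwise the next state is hidden. Its memory becomes $(h,a)$ with probability $1/h$, and is unchanged otherwise.

On the hidden branch, the final memory is thus $(j,a_j)$ for a uniform $j\in[D]$. The visible branch serves only to make the optimal early actions unique.

Costs occur only at step $H$. A member of the family is specified by the decoders and an index $k\in[N]$. A visible state pays $\mathbb 1\{b\ne w^k_j\}$. At a hidden state, action 0 pays $r$, and action 1 pays a draw from
$$\nu_{q,\vartheta}=(1-q)\,\delta_r+(qr+\vartheta)\,\delta_1+(q(1-r)-\vartheta)\,\delta_0,$$
where $\delta_y$ is the point mass at $y$. This law has mean $r+\vartheta$. We set
$$q=\begin{cases}1/N&\text{if }b=w^i_j,\\1&\text{otherwise,}\end{cases}\qquad\vartheta=\begin{cases}-\Delta&\text{if }i=k,\\+\Delta&\text{otherwise.}\end{cases}$$

**Parts (a) and (b).** Let $\phi_h(z)$ be the law of the next type and memory, and let $\mu_h$ collect the emission laws. This gives rank $4D$ with the normalization of Thm. 1. At step $H$, add two terminal states and take $\phi_H=(\bar c,1-\bar c,0,\dots,0)$, where $\bar c$ is the mean cost.

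Let $f^k$ be the optimal $Q$-function for index $k$. On visible states it equals $\mathbb 1\{b\ne w_j^k\}$. On hidden states at step $H$ it equals $r$ for action 0 and $r+\vartheta$ for action 1. At $x_1$ and at the earlier hidden states,
$$f^k_h(x,a)=\tau\,\mathbb 1\{a\ne w_h^k\}+(1-\tau)^{D-h+1}(r-\Delta/N).$$
None of these values depends on the token. So $\mathcal F=\{f^1,\dots,f^N\}$ is the same for all decoders, and $V^\star\le r$.

Transitions and costs before step $H$ do not depend on $k$. Hence in every member, $\mathcal T_hf^{k'}_{h+1}=f^{k'}_h$ for all $k'$ and $h<H$. The backup at step $H$ is $f^k_H$. This proves Asm. 2. For fixed decoders, let $\mathcal P$ consist of the optimal return distributions for the $N$ indices. The same argument proves DistBC, since ties occur only at visible states, where the actions are identical.

On the hidden branch, $\pi_{f^{k'}}$ plays $w^{k'}$ and takes the final action 1 only at label $k'$. It then always meets $q=1/N$. Under $\nu_{q,\vartheta}$ we have $\mathbb E(c-r)^2\le qr+\Delta$. Therefore, if $D\tau\le r/(2N^2)$,
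$$\sigma^2(\pi_{f^{k'}})\le\mathbb E(Z-r)^2\le\frac{3r}{2N^2}+D\tau\le\frac{2r}{N^2}\le\sigma^2.$$

**Removing the tokens.** Hiding a latent state behind a random decoder is a standard device [7, 13]. Define the *blind model* by setting $\tau=0$ and drawing the tokens of each step in advance, uniformly without replacement, independently of all other randomness.

**Lemma 1.** *Draw the decoders independently and uniformly. For any procedure that runs $K'\le B$ episodes, the law of its observations is within total variation $K'D\tau+DK'^2/B$ of their law in the blind model.*

The proof is in the Appendix. We take $K'=\lfloor10^{-6}\sigma\sqrt r/\varepsilon^2\rfloor+10N$, and choose $\tau$ and $B$ so that this distance is also at most $0.02$.

**A good policy identifies $k$.** Let $p_i$ be the probability that $\hat\pi$ takes the final action 1, given a hidden final state with label $i$. Keeping only the last term of the performance difference lemma,
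$$V^{\hat\pi}-V^\star\ge(1-\tau)^D\,\frac\Delta N\Big(1-p_k+\sum_{i\ne k}p_i\Big).$$
Since $(1-\tau)^D\ge0.8$, the bracket is at most $1/4$ whenever $\hat\pi$ is $\varepsilon$-optimal.

Run $\hat\pi$ for $10N$ more episodes with costs withheld. Let $\hat k$ be the label of the first one that ends with action 1 at a hidden state. If $\hat\pi$ is $\varepsilon$-optimal, such an episode exists with probability at least $1-e^{-6}$, and its label is $k$ with probability $p_k/\sum_ip_i\ge3/4$.

Suppose (c) fails. Then $\Pr(\hat k=k)\ge0.37$ in every member. Let $\mathbb P_k$ be the law of the observations in the blind model with index $k$. Lemma 1 gives
$$\mathbb P_k(\hat k=k)\ge0.35\quad\text{for all }k.\tag{1}$$

**Information per episode.** Let $\mathbb P_0$ be the blind model with $\vartheta=+\Delta$ at every label. In the blind model, the remembered position $j$ is independent of everything seen before the final cost. Also, $\nu_{q,\vartheta}$ is affine in $q$. So after the action word $\mathbf a$ and the label $i$, action 1 has cost law $\nu_{q(\mathbf a,i),\vartheta}$, where
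$$q(\mathbf a,i)=\frac1N+\Big(1-\frac1N\Big)\frac{\operatorname{dist}(\mathbf a,w^i)}D.$$
At most one codeword is at distance less than $D/8$ from $\mathbf a$. Hence $\sum_i1/q(\mathbf a,i)\le9N$ for every $\mathbf a$. Bounding KL by the $\chi^2$-divergence and using $\Delta\le qr/2$,
$$\mathrm{KL}(\nu_{q,\Delta}\,\|\,\nu_{q,-\Delta})\le\frac{4\Delta^2}{qr-\Delta}+\frac{4\Delta^2}{q(1-r)+\Delta}\le\frac{12\Delta^2}{qr}.$$

The models $\mathbb P_0$ and $\mathbb P_k$ differ only at label $k$, which has probability $1/N$ given $\mathbf a$ and the past. The extra episodes reveal no costs. The chain rule therefore gives
$$\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le K\cdot\frac1N\cdot\frac{12\Delta^2}r\cdot9N=\frac{108K\Delta^2}r.$$
By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_k\mathbb P_k(\hat k=k)\le\frac1N+\sqrt{\frac{1350KN\varepsilon^2}r}\le0.05+0.17.$$
This contradicts (1). ∎

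### 3.2 The Optimal Policy's Variance Alone Does Not Help

The parameter $\sigma^2_{\mathcal F}$ constrains all greedy policies. If only the optimal policy is constrained, no mean-based learner improves on the first-order rate.

**Theorem 3.** *Let $0<r\le1/2$ and $0<\varepsilon\le r/4$. There are a class $\mathcal F$ and a family of MDPs satisfying Asms. 1 and 2, with $A=2$, $H,d,\ln|\mathcal F|=O(\ln(1/\varepsilon))$, $V^\star\le r$ and $\sigma^2(\pi^\star)=0$, such that the following holds. Every mean-based learner with $K\le r/(1000\varepsilon^2)$ has $V^{\hat\pi}-V^\star>\varepsilon$ with probability at least $0.1$ on some member.*

**Proof.** Use the same layout with $D=\lceil2\log_2(1/\varepsilon)\rceil$ and no labels. The secret is now a word $w\in\{0,1\}^D$ and an action $a^\star$. The hidden memory is one bit, which stays on while all actions agree with $w$. A visible state $(j,b)$ pays $r-2\varepsilon+\frac14\mathbb 1\{b\ne w_j\}$. At a hidden final state, $a^\star$ has mean cost $r-2\varepsilon$ and the other action has mean cost $r+2\varepsilon$. This cost is deterministic if the bit is on, and Bernoulli otherwise.

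The rank is at most $2D+2$, and the optimal return equals $r-2\varepsilon$ surely. Let $\mathcal F$ contain the $2^{D+1}$ optimal $Q$-functions. They ignore the tokens, and the moves to visible states do not depend on the secret. So Asm. 2 holds as before.

Draw the secret and decoders uniformly, and guess $a^\star$ by the final action in one extra episode of $\hat\pi$, with its cost withheld. If the claim fails, that episode ends hidden with a wrong guess with probability at most $0.1+0.9/4=0.325$. Lemma 1 applies verbatim, so passing to the blind model adds at most $0.02$ for suitable $\tau$ and $B$.

Now make the final cost Bernoulli regardless of the bit. The learner's words become independent of $w$, so this change adds at most $K2^{-D}\le0.01$. The error probability is then at most $0.355$.

What remains is a two-armed Bernoulli bandit, and its two hypotheses have KL divergence at most $128K\varepsilon^2/r\le0.128$. By Pinsker's inequality, every guess errs with probability at least $(1-\sqrt{0.064})/2>0.37$. This is a contradiction. ∎

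## 4. Betting Tests and the Filtering Lemma

A heuristic calculation explains the rate and guides the algorithm. Suppose a candidate $f$ has Bellman error $m\varepsilon$ on a set that $\pi_f$ visits with probability $1/m$. There are two ways to detect it.

- Uniform actions reach the set often, but may meet noise of variance $V^\star$. This takes about $V^\star/(m\varepsilon^2)$ episodes.
- A mixture of greedy policies may reach the set with probability only $1/m^2$. If the noise there has variance $m\sigma^2$, this takes about $m\sigma^2/\varepsilon^2$ episodes.

The smaller of the two is always at most $\sqrt{V^\star\sigma^2}/\varepsilon^2$.

The difficulty is the noise condition in the second case. Greedy policies have little noise in total, but all of it may sit in a small region shared by the error sets of all candidates. We must remove that region without a model of where the noise is. This section provides the two tools we need.

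### 4.1 Betting Tests

Define the temporal-difference residual and the Bellman error by
$$\zeta_h^f=f_h(z_h)-c_h-f_{h+1}(x_{h+1})\in[-2,1],\qquad e_h^f=f_h-\mathcal T_hf_{h+1}.$$
Then $\mathbb E[\zeta^f_h\mid z_h]=e^f_h(z_h)$. A *bet* is a function $w(z)\in[-\frac14,\frac14]$. Given $n$ i.i.d. episodes, let $W_i$ be the value of $w(z_h)\zeta_h^f$ in episode $i$. We say that $f$ *passes* the bet at step $h$ if $\sum_i(W_i-W_i^2)\le\ell$. This is a quadratic version of the betting loss of Li and Jun [10], based on an inequality from [4].

**Lemma 2.** *If $\mathbb EW=0$, then $f$ fails with probability at most $e^{-\ell}$. If $\mathbb EW-4\mathbb EW^2>2\ell/n$, then $f$ passes with probability at most $e^{-\ell}$.*

**Proof.** For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$ and $e^{-y+y^2}\le1-y+4y^2$. Apply Markov's inequality to the exponentials of $\pm\sum_i(W_i-W_i^2)$. ∎

We also use the multiplicative Chernoff bound. If $\hat p$ averages $M$ i.i.d. variables in $[0,1]$ with mean $p$, then with probability at least $1-2e^{-\ell}$,
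$$p\le2\hat p+2\ell/M\quad\text{and}\quad\hat p\le2p+2\ell/M.\tag{2}$$

### 4.2 The Filtering Lemma

Suppose we can sample pairs $(z,R)$, where $R\in[0,1]$ is an observed noise level. Let $\rho(z)\in[0,1]$ be a known importance, and let $\mathcal C$ be a finite family of functions $\chi(z)\in[0,1]$. We want a weight $u_\chi(z)\in[0,1]$ for each $\chi$ such that $u_\chi\chi$ meets little noise. Together, the weights should discard little importance.

> **Algorithm 1: Filter**
>
> **Input:** the sampler, $\rho$, $\mathcal C$, positive integers $n,m,\ell$, and $\theta\in(0,1]$.
>
> Set $\mathcal D=\mathcal C$. Repeat $2\ell$ times, or until $\mathcal D$ is empty:
>
> 1. Set $u_0\equiv1$. For $t=1,\dots,m$:
>    - Draw $\chi_t$ uniformly from $\mathcal D$.
>    - Let $S_t$ be the sum of $u_{t-1}\chi_t\rho$ over $\lceil1/\theta\rceil$ fresh samples.
>    - Set $u_t=u_{t-1}\cdot\big(1-\chi_t/(1+S_t)\big)$.
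> 2. Let $\hat{\mathbb E}$ average over $n$ fresh samples. For each $\chi\in\mathcal D$, look for $0\le t<m$ with
> $$\hat{\mathbb E}[u_t\chi R]\le\big(16\,\hat{\mathbb E}[u_t\chi\rho]+22\ell\theta\big)/m.$$
> If there is one, set $u_\chi=u_t$ and delete $\chi$ from $\mathcal D$.
>
> Set $u_\chi\equiv1$ for any $\chi$ that remains.

**Lemma 3 (Filtering).** *Suppose $\mathbb ER\le\theta$ and $m\le n\theta$. Algorithm 1 uses at most $6\ell n$ samples. With probability at least $1-13\ell n|\mathcal C|e^{-\ell}$,*

*(a) $\mathbb E[\rho\,(1-\min_\chi u_\chi)]\le4\ell^2m\theta$, and*

*(b) $\mathbb E[u_\chi\chi R]\le\frac{64}m\big(\mathbb E[u_\chi\chi\rho]+2\ell\theta\big)$ for every $\chi\in\mathcal C$.*

The down-weighting resembles filtering in robust statistics [5], but step 1 never looks at the noise. If most remaining functions shared a noisy region, a few random draws would suppress it. Noise is measured only $2\ell$ times, rather than once per update, which keeps the sample cost low.

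**Proof of Lemma 3.** Let $M=\lceil1/\theta\rceil\le2/\theta$. One repetition uses $mM+n\le3n$ samples. Write
$$p_t(\chi)=\mathbb E[u_t\chi\rho],\qquad N_t(\chi)=\mathbb E[u_t\chi R].$$
Call a repetition *accurate* if (2) holds for all its empirical averages. All repetitions are accurate except with probability $12\ell m|\mathcal C|e^{-\ell}$.

For (a), accuracy gives
$$\mathbb E[\rho(u_{t-1}-u_t)]=\frac{p_{t-1}(\chi_t)}{1+S_t}\le\frac{2(S_t+\ell)}{M(1+S_t)}\le2\ell\theta.$$
The function $1-\min_\chi u_\chi$ is at most the sum of all the decrements $u_{t-1}-u_t$. There are at most $2\ell m$ of them, which proves (a).

For (b), suppose $\chi$ is deleted with weight $u_t$. Apply (2) to both sides of the deletion rule and use $1/n\le\theta/m$. This gives
$$N_t(\chi)\le\big(32\,\hat{\mathbb E}[u_t\chi\rho]+46\ell\theta\big)/m\le\big(64p_t(\chi)+110\ell\theta\big)/m.$$
So it remains to show that every $\chi$ is deleted.

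The noise removed in one repetition cannot exceed the total noise:
$$\sum_{t=1}^m\frac{N_{t-1}(\chi_t)}{1+S_t}=\mathbb E[(1-u_m)R]\le\theta.$$
Given $u_{t-1}$ and $\chi_t$, Jensen's inequality shows that the mean of $1/(1+S_t)$ is at least $1/(1+Mp_{t-1}(\chi_t))$. Moreover, $\chi_t$ is uniform on $\mathcal D$ and independent of $u_{t-1}$. Taking the expectation over step 1,
$$\mathbb E\Big[\frac1{|\mathcal D|}\sum_{\chi\in\mathcal D}\ \min_{t<m}\frac{N_t(\chi)}{1+Mp_t(\chi)}\Big]\le\frac\theta m.$$
By Markov's inequality, in expectation at least half of $\mathcal D$ has some $t$ with $N_t(\chi)\le(2\theta+4p_t(\chi))/m$. In an accurate repetition, any such $\chi$ satisfies
$$\hat{\mathbb E}[u_t\chi R]\le\frac{4\theta+8p_t(\chi)}m+\frac{2\ell}n\le\frac{16\,\hat{\mathbb E}[u_t\chi\rho]+22\ell\theta}m,$$
and is deleted. Thus the expectation of $|\mathcal D|\cdot\mathbb 1\{\text{accurate so far}\}$ at least halves with each repetition. The probability that all repetitions are accurate and some $\chi$ remains is at most $|\mathcal C|4^{-\ell}$. Since $m\le n$, the lemma follows. ∎

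## 5. A Matching Upper Bound for Online RL

The algorithm keeps an active set $\mathcal G\subseteq\mathcal F$ and collects data with random members of it. It tests each candidate twice, first on exploratory data and then on filtered greedy data. Either half the candidates are refuted, or most survivors predict their own policy's cost accurately. In the second case, it records some candidates with low predicted cost and drops the worse half.

Let $\pi\circ_j\pi'$ follow $\pi$ before step $j$ and $\pi'$ from step $j$ on. All draws from finite sets are independent and uniform.

> **Algorithm 2: Online RL with Filtered Bets**
>
> **Input:** $\mathcal F$, batch size $n$, threshold $\ell$.
>
> Set $\mathcal G=\mathcal F$ and $\Pi=\emptyset$. While $\mathcal G\ne\emptyset$, run the following epoch.
>
> 1. **Explore.** For each $j,h\in[H]$, collect $n$ episodes. In each, draw $f,f'\in\mathcal G$, follow $\pi_{f'}\circ_j\pi_f$ to $x_h$, and take a uniform action there. On this batch, test every $f\in\mathcal G$ at step $h$ with the bets
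> $$\frac{f_h-g}{32(f_h+g)},\qquad g\in\mathcal F_h.$$
> Let $\mathcal G'$ be the set that passes all tests. If $|\mathcal G'|<|\mathcal G|/2$, set $\mathcal G=\mathcal G'$ and start a new epoch.
>
> 2. **Filter.** In steps 2 and 3, each episode follows $\pi_{f'}$ for a fresh draw $f'\in\mathcal G'$. For each $h$, let $\rho(x)$ be the average of $f_h(x)$ over $f\in\mathcal G'$, and let $R=(\zeta_h^{f'})^2/4$. From $n$ episodes compute
> $$v=1\wedge\big(2\hat{\mathbb E}R+2\ell/n\big),\qquad U=1\wedge\big(2\hat{\mathbb E}[\rho(x_h)+R]+2\ell/n\big).$$
> Set
> $$m=\big\lfloor\sqrt{U/v}\wedge(nU)^{1/3}\big\rfloor,\qquad\theta=U/m^2,\qquad\Delta=(nm\theta)^{-1/2}.$$
> For $f\in\mathcal G'$ and $g\in\mathcal F_h$, define
> $$\psi_{f,g}=\frac{f_h-g}{|f_h-g|\vee\Delta\rho}.$$
> Run Algorithm 1 on samples $(z_h,R)$ with $\mathcal C=\{\psi_{f,g}^2\}$, obtaining weights $u_{f,g}$.
>
> 3. **Retest.** For each $h$, collect $n$ fresh episodes. Test every $f\in\mathcal G'$ at step $h$ with the bets $b\,u_{f,g}\psi_{f,g}$ for $g\in\mathcal F_h$, where $b=m\Delta/4096$. Let $\mathcal G''$ be the set that passes all tests. If $|\mathcal G''|<|\mathcal G|/2$, set $\mathcal G=\mathcal G''$ and start a new epoch.
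>
> 4. **Halve.** Let $\lambda$ be the lower median of $f_1(x_1)$ over $\mathcal G''$, and let $\mathcal B=\{f\in\mathcal G'':f_1(x_1)\le\lambda\}$. Add to $\Pi$ the greedy policies of $\ell$ draws from $\mathcal B$. Set $\mathcal G=\{f\in\mathcal G'':f_1(x_1)<\lambda\}$.
>
> **Output:** run each policy in $\Pi$ for $n$ episodes, and return the one with the smallest average cost.

The parameters always satisfy $1\le m\le n\theta$ and $\theta\le1$. Hence $m\Delta\le1$, and all bets lie in the allowed range.

**Theorem 4.** *Suppose Asms. 1 and 2 hold, and let $\sigma^2=\min\{\sigma_{\mathcal F}^2,V^\star\}$. For $n\ge1$ and $\delta\in(0,1)$, set $\ell=\lceil10\ln(3Hn|\mathcal F|/\delta)\rceil$ and $\Gamma=H^8d^2A^2\ell^4$. Algorithm 2 uses at most $10H^2\ell^2n$ episodes, and with probability at least $1-\delta$,*
$$V^{\hat\pi}-V^\star\lesssim\sqrt{\sqrt{V^\star\sigma^2}\cdot\frac\Gamma n}+(V^\star)^{1/3}\Big(\frac\Gamma n\Big)^{2/3}+\frac\Gamma n.$$

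The algorithm does not need to know $d$, $V^\star$ or $\sigma$. Up to factors polynomial in $d,A,H$ and $\ell$, its sample complexity is
$$\frac{\sqrt{V^\star\sigma^2}}{\varepsilon^2}+\frac{\sqrt{V^\star}}{\varepsilon^{3/2}}+\frac1\varepsilon.$$
This is always $O(V^\star/\varepsilon^2+1/\varepsilon)$, so it is never worse than the first-order rate. Over instances with $V^\star\le r$ and $\sigma_{\mathcal F}^2\le\sigma^2$, where $\varepsilon\le\sigma^2\le r$, it is $O(\sqrt{r\sigma^2}/\varepsilon^2)$. On the family of Thm. 2 all omitted factors are polylogarithmic, so the two theorems match there.

We now prove Thm. 4. The two nested lemmas are proved in the Appendix.

**Proof of Theorem 4.** Each epoch more than halves $\mathcal G$, so there are at most $\log_2|\mathcal F|+1\le\ell$ epochs. Counting the final evaluations, each accounts for at most $(H^2+2H+6H\ell+\ell)n\le10H^2\ell n$ episodes.

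Every batch is fresh. So Lemmas 2 and 3, inequality (2), and Bernstein's inequality for the final evaluations all apply conditionally on the past. The total probability that any of them fails is at most $22\ell^2nH^2|\mathcal F|^2e^{-\ell}\le\delta/2$. Assume that none fails.

Then $Q^\star$ passes every test. It must therefore leave $\mathcal G$ in step 4 of some epoch, and in that epoch $\lambda\le V^\star$. We analyze only this epoch. It satisfies $|\mathcal G'|\ge|\mathcal G|/2$ and $|\mathcal B|\ge|\mathcal G'|/4$. We will show that at least $4/5$ of $\mathcal B$ have near-optimal greedy policies.

**Step 1: what exploration guarantees.** Following [6], measure Bellman error by the triangular discrimination
$$\mathcal E_h^f=\frac{(e_h^f)^2}{f_h+\mathcal T_hf_{h+1}}\ \ge\ \big(\sqrt{f_h}-\sqrt{\mathcal T_hf_{h+1}}\big)^2.$$
By Asm. 2, one of the bets uses $g=\mathcal T_hf_{h+1}$. The target $c_h+f_{h+1}(x_{h+1})$ lies in $[0,2]$ and has conditional mean $g$. So $\mathbb E[(\zeta^f_h)^2\mid z_h]\le2(f_h+g)$, and this bet has $\mathbb EW-4\mathbb EW^2\ge\mathbb E\,\mathcal E_h^f/64$. By Lemma 2, every $f\in\mathcal G'$ has $\mathbb E\,\mathcal E^f_h\le128\ell/n$ under the distribution of each batch $(j,h)$.

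Low rank lets us pass from a mixture of policies to its components. The next lemma is a form of the decoupling arguments in [19, 20].

**Lemma 4 (Decoupling).** *Let $\omega$ be a random index from a finite set, let $\pi^\omega$ be policies, and let $\bar\pi$ be their mixture. Under Asm. 1, the following hold at each step $h$.*

*(a) For bounded functions $\psi^\omega\ge0$,*
$$\mathbb E_\omega\mathbb E_{\pi^\omega}[\psi^\omega(z_h)]\le d\max_\omega\mathbb E_{\bar\pi}\Big[\sum_a\psi^\omega(x_h,a)\Big].$$

*(b) For any $\rho(x)\in[0,1]$, there are $\gamma_\omega\ge0$ with $\mathbb E_\omega\gamma_\omega\le dA$ such that, for every $\omega$ and every bounded $\psi(z)\ge0$,*
$$\mathbb E_{\pi^\omega}[\rho\psi]\le\sqrt{\gamma_\omega\,\mathbb E_{\pi^\omega}[\rho]\,\mathbb E_{\bar\pi}[\rho\psi^2]}.$$

A uniform pair from $\mathcal G'$ has density at most 4 relative to a uniform pair from $\mathcal G$. Apply Lemma 4(a) with $\omega=(f,f')$. For all $j$ and $h$, and for both $\tilde f=f$ and $\tilde f=f'$,
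$$\mathbb E_{f,f'\sim\mathcal G'}\,\mathbb E_{\pi_{f'}\circ_j\pi_f}\big[\mathcal E_h^{\tilde f}(z_h)\big]\le\eta:=\frac{512dA\ell}n.\tag{3}$$
Set $\beta=H^2\eta$.

**Step 2: survivors agree.** From here on, an unsubscripted $\mathbb E$ draws $f'\in\mathcal G'$ and a trajectory of $\pi_{f'}$. The norm $\|\cdot\|$ is the $L_2$ norm over these and an independent draw $f\in\mathcal G'$.

**Lemma 5 (Agreement).** *Under (3), for every $h$, each of the following is at most $4\sqrt\beta$:*
$$\Big\|\sqrt{f_h(x_h)}-\sqrt{f'_h(x_h)}\Big\|,\qquad\Big\|\sqrt{f_h(z_h)}-\sqrt{f'_h(z_h)}\Big\|,\qquad\Big\|\sqrt{f'_h(x_h)}-\sqrt{V_h^{\pi_{f'}}(x_h)}\Big\|.$$

We draw three consequences.

First, a quarter of $\mathcal G'$ has $f_1(x_1)\le V^\star$. Lemma 5 at $h=1$ then gives $\mathbb Ef_1'(x_1)\lesssim V^\star+\beta$, and hence $\mathbb EV^{\pi_{f'}}\lesssim V^\star+\beta$. Nonnegative costs imply $\mathbb EV_h^{\pi_{f'}}(x_h)\le\mathbb EV^{\pi_{f'}}$. Applying the lemma at step $h$,
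$$\mathbb E\rho(x_h)\lesssim V^\star+\beta.\tag{4}$$

Second, $|y-y'|\le2|\sqrt y-\sqrt{y'}|$ on $[0,1]$, so
$$\|\zeta_h^f-\zeta_h^{f'}\|\le16\sqrt\beta.\tag{5}$$

Third, $\zeta_h^{f'}$ is likewise within $16\sqrt\beta$ of $V_h^{\pi_{f'}}(x_h)-c_h-V_{h+1}^{\pi_{f'}}(x_{h+1})$. Given $f'$, the latter terms are martingale differences whose second moments sum to $\sigma^2(\pi_{f'})\le\min\{\sigma_{\mathcal F}^2,V^{\pi_{f'}}\}$. Therefore
$$\mathbb ER\lesssim\sigma^2+\beta.\tag{6}$$

Now fix $h$. By (2), $\mathbb ER\le v\le\theta$ and $\mathbb E\rho\le U=m^2\theta$. In particular, the hypotheses of Lemma 3 hold. By (2), (4) and (6), we also have $U\lesssim V^\star+\beta$ and $v\lesssim\sigma^2+\beta$. The definition of $m$ then gives
$$m\theta=\frac Um\le2\sqrt{Uv}+2U^{2/3}n^{-1/3}\lesssim\sqrt{V^\star\sigma^2}+(V^\star)^{2/3}\beta^{1/3}+\beta.\tag{7}$$

**Step 3: what the retest guarantees.** For $f\in\mathcal G'$, take $g=\mathcal T_hf_{h+1}$ and abbreviate $e=e_h^f$, $\psi=\psi_{f,g}$ and $u=u_{f,g}$. Define
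$$p_f=\mathbb E[u\psi^2\rho],\qquad\kappa_f=\mathbb E(\zeta_h^f-\zeta_h^{f'})^2.$$
Since $\psi e\ge\Delta\rho\psi^2$, the bet $bu\psi$ has $\mathbb EW\ge b\Delta p_f$. Since $(\zeta^f_h)^2\le8R+2(\zeta_h^f-\zeta_h^{f'})^2$, Lemma 3(b) gives
$$4\mathbb EW^2\le b^2\Big(\frac{2048}m(p_f+2\ell\theta)+8\kappa_f\Big)=\frac{b\Delta}2(p_f+2\ell\theta)+8b^2\kappa_f.$$
If $f\in\mathcal G''$, Lemma 2 forces $\mathbb EW-4\mathbb EW^2\le2\ell/n$. Rearranging and using $nm\Delta^2=1/\theta$,
$$p_f\lesssim\ell\theta+m\kappa_f.\tag{8}$$

**Step 4: combining the two tests.** Let $k=(\sqrt{f_h(x_h)}-\sqrt{\rho(x_h)})^2$. Along $\pi_f$ we have $f_h(z_h)=f_h(x_h)\le2\rho+2k$, and so
$$e^2\le\mathcal E^f_h\cdot(4\rho+4k+|e|).$$
If $|e|>\Delta\rho$, this implies $e^2\le\mathcal E^f_h(5|e|/\Delta+4k)$, and hence $|e|\le6(\mathcal E^f_h+k)/\Delta$. If $|e|\le\Delta\rho$, then $|e|=\Delta\rho|\psi|\le\Delta\rho(1-u)+\Delta\rho u|\psi|$.

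Let $\underline u$ be the pointwise minimum of all the weights at step $h$, and set
$$t_f=\mathbb E_{\pi_f}[\mathcal E_h^f+k],\qquad r_f=\mathbb E_{\pi_f}[\rho(1-\underline u)],\qquad s_f=\mathbb E_{\pi_f}[\rho].$$
Lemma 4(b), applied with $\omega=f$ to the function $u|\psi|$, gives
$$\mathbb E_{\pi_f}|e_h^f|\le\frac{6t_f}\Delta+\Delta r_f+\Delta\sqrt{\gamma_fs_fp_f}.\tag{9}$$

The five quantities in (8) and (9) have the following averages over $f\in\mathcal G'$.

| Quantity | Average | Reason |
|---|---|---|
| $t_f$ | $\lesssim\beta$ | (3), Lemma 5, convexity of $y\mapsto(\sqrt{y_0}-\sqrt y)^2$ |
| $\kappa_f$ | $\lesssim\beta$ | (5) |
| $r_f$ | $\le4\ell^2m\theta$ | Lemma 3(a) |
| $s_f$ | $\le m^2\theta$ | $\mathbb E\rho\le U$ |
| $\gamma_f$ | $\le dA$ | Lemma 4(b) |

Call $f$ *typical* if, at every $h$, each of the five is at most $100H$ times its average. By Markov's inequality, at most $1/20$ of $\mathcal G'$ is atypical. Hence at most $1/5$ of $\mathcal B$ is atypical.

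Let $f\in\mathcal B$ be typical. Since $m\le n\theta$, (8) gives $p_f\lesssim Hn\beta\theta$. Substitute this into (9), using $1/(n\Delta)=\Delta m\theta=\sqrt{m\theta/n}$ and $n\beta=512H^2dA\ell$:
$$\mathbb E_{\pi_f}|e_h^f|\lesssim\Big(Hn\beta+H\ell^2+\sqrt{H^3dA\,n\beta}\Big)\sqrt{\frac{m\theta}n}\lesssim H^3dA\ell^2\sqrt{\frac{m\theta}n}.$$
Telescoping the residuals gives $V^{\pi_f}=f_1(x_1)-\sum_h\mathbb E_{\pi_f}e_h^f$, and $f_1(x_1)\le\lambda\le V^\star$. Sum over $h$, apply (7), and use $\beta\lesssim\Gamma/n$. This shows that $\pi_f$ satisfies the bound in the theorem. One such policy enters $\Pi$, except with probability $5^{-\ell}\le\delta/2$.

**Step 5: selection.** Every $\pi\in\Pi$ has $\sigma^2(\pi)\le\sigma^2+(V^\pi-V^\star)$. By Bernstein's inequality and AM-GM, its average cost is within
$$\tfrac12(V^\pi-V^\star)+\xi,\qquad\xi=\sigma\sqrt{2\ell/n}+2\ell/n,$$
of $V^\pi$. So the suboptimality of $\hat\pi$ is at most $4\xi$ plus three times the smallest suboptimality in $\Pi$. Since $\sigma^2\le\sqrt{V^\star\sigma^2}$, the term $4\xi$ is absorbed. This proves Thm. 4. ∎

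## 6. Discussion and Conclusion

In low-rank MDPs, no choice of loss or exploration strategy recovers the second-order guarantee of distributional RL from a Bellman-complete class of means. For $\varepsilon\lesssim\sigma^2\le V^\star$, the worst-case price of having only that class is a factor $\sqrt{V^\star/\sigma^2}$, up to the polynomial factors above. The two proofs point to the same cause. A distribution class tells the learner which exploratory samples are reliable. A mean-based learner must find reliable samples by running many different greedy policies.

The results have the following limits.

- They concern sample complexity with free exploration, as in Thm. 1, rather than cumulative regret.
- The bounds are matched only for $\varepsilon\lesssim\sigma^2$. We have not optimized the polynomial factors.
- The lower bound uses a class of tuples in which splicing two greedy policies can increase the variance. It does not cover the stronger assumption that all spliced policies have small variance.
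- The lower bound does not cover learners that are also given a small feature class containing $\phi$.
- Algorithm 2 enumerates $\mathcal F$. Whether its rate can be reached with regression oracles is open.

## Appendix: Proofs of Lemmas in Section 5

**Proof of Lemma 4.** We use one elementary fact. If a nonnegative square matrix has rank at most $d$, and its row sums (or its column sums) are at most $s$, then its trace is at most $ds$. Indeed, it has at most $d$ nonzero eigenvalues, each of modulus at most $s$.

Let $\alpha_\omega>0$ be the probability of $\omega$. Let $\nu^\omega$ be the occupancy measure of $\pi^\omega$ at step $h$, and let $\bar\nu=\sum_\omega\alpha_\omega\nu^\omega$. By Asm. 1, the state marginals of the $\nu^\omega$ span a space of dimension at most $d$.

For (a), consider the matrix
$$M_{\omega',\omega}=\alpha_{\omega'}\sum_x\nu^{\omega'}(x)\sum_a\psi^\omega(x,a).$$
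It is nonnegative and has rank at most $d$. Its column sums are the expectations under $\bar\pi$ in (a), and its trace is at least the left side of (a).

For (b), let $s_\omega=\mathbb E_{\pi^\omega}[\rho]$. If $s_\omega=0$, take $\gamma_\omega=0$. Otherwise set
$$q^\omega(x)=\frac{\rho(x)\nu^\omega(x)}{s_\omega},\qquad\gamma_\omega=\frac1{s_\omega}\sum_{x,a}\frac{\rho(x)\,\nu^\omega(x,a)^2}{\bar\nu(x,a)}.$$
The inequality in (b) is then Cauchy–Schwarz. Since $\rho(x)\nu^\omega(x,a)/s_\omega\le q^\omega(x)$,
$$\mathbb E_\omega\gamma_\omega\le\sum_{x,a}\frac{\mathbb E_\omega[\nu^\omega(x,a)\,q^\omega(x)]}{\bar\nu(x,a)}\le A\sum_x\max_\omega q^\omega(x).$$
Partition the states into sets $X_\omega$ according to a maximizing index. The last sum is the trace of the matrix $\big(q^{\omega'}(X_\omega)\big)_{\omega',\omega}$. This matrix has rank at most $d$ and row sums equal to one, so its trace is at most $d$. ∎

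**Proof of Lemma 5.** We propagate errors on the square-root scale, as in [2]. For nonnegative random variables $Y$ and $Y'$, the triangle inequality in $L_2$ gives
$$\big(\sqrt{\mathbb EY}-\sqrt{\mathbb EY'}\big)_+\le\Big(\mathbb E\big(\sqrt Y-\sqrt{Y'}\big)_+^2\Big)^{1/2}.$$
Adding the same nonnegative cost to $Y$ and $Y'$ cannot increase the right side. Let $D_h(x)=\big(\sqrt{f_h(x)}-\sqrt{f'_h(x)}\big)_+$. It follows that, for every $z$,
$$\Big(\sqrt{f_h(z)}-\sqrt{f'_h(z)}\Big)_+\le\sqrt{\mathcal E_h^f(z)}+\sqrt{\mathcal E_h^{f'}(z)}+\mathbb E\big[D_{h+1}(x_{h+1})^2\mid z_h=z\big]^{1/2}.\tag{10}$$

At $z=(x,\pi_{f'}(x))$, the left side is at least $D_h(x)$. Take norms and unroll along $\pi_{f'}$. Inequality (3), with $j=1$ and the names $f,f'$ exchanged, bounds each error term by $\sqrt\eta$. Hence $\|D_h(x_h)\|\le2(H-h+1)\sqrt\eta$.

For the negative part, exchange $f$ and $f'$ in (10) and unroll along $\pi_f$ from step $h$. The trajectory now follows $\pi_{f'}\circ_h\pi_f$, so (3) with $j=h$ gives the same bound. The first norm in the lemma is thus at most $4(H-h+1)\sqrt\eta\le4\sqrt\beta$.

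The two-sided version of (10) holds by the same argument. It bounds the second norm by $2\sqrt\eta+4(H-h)\sqrt\eta\le4\sqrt\beta$.

Finally, $V^{\pi_{f'}}$ satisfies the Bellman equations of $\pi_{f'}$ exactly. Comparing it with $f'$ along $\pi_{f'}$ therefore leaves only the term $\sqrt{\mathcal E^{f'}_t}$ at each step $t\ge h$. The third norm is at most $H\sqrt\eta=\sqrt\beta$. ∎
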